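# OPERATOR-INDEPENDENT LOWER BOUNDS FOR EXACT PREFILL AND CACHE REPLAY IN GENERIC DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cone prefill evaluates only the ancestors of a decoder's last logits and key/value cache. It is known to be minimal among schedules that delete operations from the original graph. We prove lower bounds that survive when the graph, its operators, and the stored state are all replaced. The bounds use no complexity hypothesis. They concern exact real arithmetic with continuously varying input rows, and hold for almost every weight vector of a pre-normalized softmax decoder. We assume that the number $H$ of query heads divides the total value width, which is at most the hidden width $d$.

For any mixture of local and global layers, a circuit of arbitrary locally Lipschitz operations that outputs the cache needs one edge for every off-diagonal attention score on which the cache depends. For $L\ge2$ layers of radius $\rho$, prompts longer than $L\rho$, and fixed widths with $d>H\ge3$, even one logit costs $\Theta(L^2\rho^2)$ arbitrary smooth binary operations.

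We also determine how much replay a stored state can save in such a stack. Given any locally Lipschitz encoding as large as the cached values of $L-k$ layers, with $k\ge2$, restoring all cached values takes $\Omega(k^2\rho^2)$ edges. Replaying the bottom $k$ layers attains this order. With spare hidden width and at least logarithmic head width, the same lower bound holds, up to a squared logarithm, for the smooth binary operations of a single decoding step, even one that never rebuilds the cache.

## 1 INTRODUCTION

A sliding-window decoder keeps a small cache, but producing that cache is expensive. With $L$ layers that each look back $\rho$ positions, the cache has $L\rho$ rows and depends on the last $L\rho$ input rows. Between them lies a triangle of about $L^2\rho/2$ hidden rows and $L^2\rho^2/2$ attention scores per head. A system pays for this triangle on a long fresh prompt, and again whenever it rebuilds a discarded cache exactly. Is that cost a property of the decoder's function, or only of the usual way of evaluating it?

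*Cache Complete Cone Prefill* (C3P; Anonymous, 2027) executes just this triangle, called the *cone*. Its authors prove that no static schedule can delete more of the original operations. Under injectivity assumptions, they also bound the dimension of a re-encoded state. Neither result limits the work of a different algorithm. Such an algorithm might fuse layers, compile the model into another architecture, or store a code from which the cache is cheap to recover. These possibilities are real for other stacks: linear convolutions have the same cone, yet they collapse into one convolution.

We show that generic softmax decoders admit no such collapse. Near a typical input, the derivatives of a computation are determined by a few numbers per edge or operation, whatever those operations are. The decoder's derivatives have one algebraic degree of freedom for every off-diagonal score in the cache's cone. Comparing the two counts gives lower bounds that are quadratic in the size of the input and output.

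Our results concern exact real arithmetic, continuous inputs, almost all weights, and the width condition (1) below. They are:

- **Minimality beyond deletion.** Every Lipschitz circuit for the cache has at least as many edges as the cache's cone has off-diagonal scores (Theorem 1). With at least three heads and enough hidden width, the cone is optimal even for one logit among smooth binary circuits, up to a factor depending on the widths (Theorem 2).
- **A storage–replay law.** The edge bound extends to circuits that receive an arbitrary Lipschitz encoding of the prompt for free. For uniform windows, long prompts, and fixed widths, the optimal cost of restoring the cached values is quadratic in the missing storage (Corollary 1).
- **Decoding from a re-encoded state.** With spare hidden width, the same bound applies to one decoding step by a smooth binary circuit, up to an explicit factor (Theorem 3).

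## 2 Exact Execution with Arbitrary Operators

We first fix the function to be computed and then describe the implementations allowed to compete with the cone.

### 2.1 Decoders and Cache Rows

Fix $L\ge2$ and radii $\rho_1,\dots,\rho_L\ge1$, and put $\Delta_\ell=\rho_1+\dots+\rho_\ell$. At layer $\ell$, position $i$ reads positions $\max(1,i-\rho_\ell),\dots,i$. A radius at least the prompt length $n$ gives a global layer. The $H$ query heads are divided evenly among $G$ key/value heads of width $e$, and head $h$ belongs to group $g(h)$. Throughout we assume

$$d_{\rm kv}:=Ge\le d,\qquad r:=d_{\rm kv}/H\ \text{ is an integer}.\tag{1}$$

The input $x$ consists of rows $\mathbf x_{0,i}\in\mathbb R^d$. Let $\mathcal N(\mathbf x)=\mathbf x/\sqrt{\epsilon+\|\mathbf x\|^2/d}$ with $\epsilon>0$; gains and the attention scale are absorbed into the weights. Each layer has its own weights and computes

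$$\mathbf u_i=\mathcal N(\mathbf x_{\ell-1,i}),\qquad \beta^h_{ij}=(W_Q^h\mathbf u_i)^\top R_{i-j}W_K^{g(h)}\mathbf u_j,$$

$$\mathbf x_i'=\mathbf x_{\ell-1,i}+\sum_hW_O^h\sum_jp^h_{ij}\,W_V^{g(h)}\mathbf u_j,\qquad \mathbf x_{\ell,i}=\mathbf x_i'+W_F\,\phi(\mathbf x_i').$$

Here $p^h_{i\cdot}$ is the softmax of the scores $\beta^h_{i\cdot}$ over the window. A score is *off-diagonal* if $j<i$. The $R_t$ are fixed orthogonal matrices, which covers rotary positions. The feed-forward map $\phi$ is real analytic in its input and its own weights, as with normalized SwiGLU or GELU blocks. For upper bounds only, we assume that $\phi$ is a finite composition of smooth binary operations.

The logits are $W_{\rm logit}\mathcal N(\mathbf x_{L,i})$, and there are at least $d_{\rm kv}$ of them. The vector $\theta$ collects all weights. "Almost every" refers to Lebesgue measure.

A *cache row* is a pair $a=(\ell,t)$ with $0\le\ell<L$ and $\max(0,n-\rho_{\ell+1})<t\le n$. Layer $\ell+1$ caches the keys and values computed from $\mathbf x_{\ell,t}$. There are $m=\sum_\ell\min(n,\rho_\ell)$ cache rows. The *reach* of a row is the number of earlier input positions in its receptive field,

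$$w(\ell,t)=\min(t-1,\Delta_\ell).$$

For $0\le\mu\le m$, define

$$N_\mu(n)=\text{the sum of the } m-\mu \text{ smallest reaches}.\tag{2}$$

**Lemma 1** (Size of the cone)**.** *Exactly $HN_0(n)$ off-diagonal scores are ancestors of the cache. For fixed widths, the cone computes the cache in $O(N_0(n)+m)$ binary operations. For $n\ge3$, it computes the cache and the last logits in $O(N_0(n-1))$ binary operations.*

### 2.2 Circuits and Stored State

A *circuit* is a finite directed acyclic graph with one real number at each node. Source nodes hold the input coordinates. Every other node is a function of its predecessors, defined on an open set, and some nodes are designated as outputs. We use two classes.

- A **Lipschitz circuit** may use any locally Lipschitz functions of any number of arguments. Its cost is its number of edges.
- A **smooth binary circuit** may use any $C^\infty$ functions of at most two arguments. Its cost is its number of operations.

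A *state of dimension $S$* is any locally Lipschitz map $x\mapsto\sigma(x)\in\mathbb R^S$ on an open set. Its coordinates are additional source nodes. Computing the state is free, and the circuit may still read the whole prompt.

The graph, the operations, and the state may depend on $\theta$ in any way. Thus unlimited compilation or distillation for a particular model is allowed.

**Definition 1** (Reproduction)**.** *A circuit* reproduces *a target function if the two agree on a set of inputs of positive Lebesgue measure.*

This weak requirement also handles branching. Suppose an exact algorithm has countably many execution paths, each of which is a circuit of the relevant class. A path that violates one of our bounds is correct only on a null set. The algorithm therefore obeys the bound on almost every input. Comparisons, rounding, and table lookups are covered in this way.

Some regularity is necessary. A discontinuous operation could interleave the digits of all inputs into one number, from which each output could be read through a single edge.

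## 3 Minimality of the Cone

We bound the cost of the two results of prefill separately, beginning with the cache.

### 3.1 Producing the Cache

**Theorem 1** (Edges needed to produce the cache)**.** *For almost every $\theta$, the following holds for every $n$ and every integer $0\le\mu\le m$. A Lipschitz circuit with a state of dimension $S\le\mu d_{\rm kv}$ that reproduces the cached values has at least*

$$H\,N_\mu(n)$$

*edges.*

With no stored state, Lemma 1 turns this into one edge per off-diagonal score in the cache's cone. For uniform radius $\rho$ and $n\ge L\rho$, the bound is $H\rho^2L(L-1)/2$. For global attention it is $H(L-1)n(n-1)/2$. Both hold at constant width.

For example, take three scalar layers of radius one on three positions, and temporarily treat the attention probabilities as constants. Drop normalization and feed-forward blocks, so that a row becomes $px_{i-1}+(2-p)x_i$. The cache depends on three probabilities: $p_1$ and $p_2$ at positions 3 and 2 of the first layer, and $p_3$ at position 3 of the second. Its Jacobian is

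$$\begin{pmatrix}0&0&1\\0&p_1&2-p_1\\p_2p_3&p_3(2-p_2)+p_1(2-p_3)&(2-p_1)(2-p_3)\end{pmatrix}.$$

For generic values, the entries reveal $p_1$, then $p_3$, then $p_2$. No degree of freedom is lost by composing the layers.

Appendix A proves this for every window sequence. In an actual decoder the probabilities are functions of the weights and inputs, but Appendix B shows that they satisfy no polynomial relation beyond their row sums. Appendix C shows that the derivatives of a small circuit must satisfy such a relation, even when a state is available.

### 3.2 Producing One Logit

An exact prefill might postpone building the cache, but it must still return the prompt logits. A single node of unbounded fan-in could output a logit, so here we count binary operations.

Let $\gamma$ be the least number of intervals into which the layers can be divided so that $\sum\min(\rho_\ell,n-1)\le n-1$ on each interval. Always $\gamma\le L$, and $\gamma=1$ when $n>\Delta_L$.

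**Theorem 2** (Operations needed for one logit)**.** *For almost every $\theta$, the following holds whenever $n\ge3$, $H\ge3$, and $d\ge H+\gamma$. A smooth binary circuit without stored state that reproduces any one logit at position $n$ has at least*

$$\tfrac15(H-2)\,N_0(n-1)$$

*operations. The cone is therefore optimal in this class up to a factor independent of the depth, the radii, and the prompt length.*

In particular, for uniform radius $\rho$, $n>L\rho$, and fixed widths with $d>H\ge3$, the cost of a first-token logit is $\Theta(L^2\rho^2)$.

## 4 What a Stored State Can Save

A server that keeps the prompt loses no information by discarding the cache. The value of a stored state is the computation it avoids, and Theorem 1 measures this value.

**Restoring the cache.** A simple policy stores the upper layers and replays the lower ones. No Lipschitz encoding of the same dimension improves its order of cost.

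**Corollary 1** (Storage–replay law)**.** *Fix the widths, let every radius equal $\rho$, and let $n\ge L\rho$ and $2\le k\le L$. Allow a state of dimension $S=(L-k)\rho d_{\rm kv}$. For almost every $\theta$, the minimum number of edges of a Lipschitz circuit reproducing the cached values, over all such states, is*

$$\Theta(k^2\rho^2)=\Theta\big((1-S/D)^2L^2\rho^2\big),\qquad D=L\rho d_{\rm kv}.$$

*Proof.* There are $\rho$ cache rows of each reach $0,\rho,\dots,(L-1)\rho$. Theorem 1 with $\mu=(L-k)\rho$ gives $H\rho^2k(k-1)/2$ edges. Conversely, store the values of the top $L-k$ layers and apply Lemma 1 to the bottom $k$. □

The lower bound also applies to restoring keys and values together. The policy then achieves the same order of cost with twice the storage.

**Decoding without restoring the cache.** A re-encoded state might support decoding without ever being converted back. Let $\mathbf y\in\mathbb R^d$ be the next input row, revealed after $\sigma(x)$ has been stored. A *decoding circuit* reads $x$, $\sigma(x)$, and $\mathbf y$, and outputs the logits at position $n+1$.

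Put $M=\max\{L,\max_\ell\min(n,\rho_\ell)\}$. For $e\ge3$, let $\kappa$ be the least positive integer with $\binom{e-2+\kappa}{\kappa}\ge M$.

**Theorem 3** (One step from any state)**.** *Suppose $e\ge3$ and $d\ge d_{\rm kv}+3e$. For almost every $\theta$, the following holds for every $n$ and every integer $0\le\mu\le m$. A smooth binary decoding circuit with a state of dimension $S\le\mu d_{\rm kv}$ that reproduces the next logits, as a function of $(x,\mathbf y)$, has at least*

$$\frac{H\,N_\mu(n)}{(2\kappa+1)(\kappa+2)}$$

*operations.*

If $e\ge2+\log_2M$, then $\kappa\le\lceil\log_2M\rceil$, because $\binom{2\kappa}{\kappa}\ge2^\kappa$. The dimensions of Mistral-7B (Jiang et al., 2023) satisfy the width conditions of all three theorems and give a denominator of at most 20.

In the setting of Corollary 1, a native decoding step evaluates about $HL\rho$ scores. Suppose instead that the state is smaller than the value cache by a fixed fraction. Then, for large $L$, the very next token costs $\Omega(HL^2\rho^2/\kappa^2)$ operations, whatever Lipschitz encoding is used.

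## 5 Related Work

**Selecting and replaying computation.** The cone, its row counts, and the question of re-encoded states come from Anonymous (2027), the closest work. Our bounds replace its deletion-only comparison class and need none of its injectivity assumptions, at the price of generic weights and width-dependent constants. DeepSeek-AI (2026) note that exact sliding-window replay spans $L$ windows and adopt an approximation instead. Xian (2026) compares stored local caches with a sufficient replay suffix. Haris & Onak (2025) prove space lower bounds for attention. In our setting the prompt remains available, so the obstruction is computational.

**Lower bounds for transformers.** Saha et al. (2026) prove an $LHn^{2-o(1)}$ bound for worst-case global-attention transformers under the Strong Exponential Time Hypothesis. At width $\Omega(n)$, they prove an $LHn^{\omega-o(1)}$ bound for circuits over $+,-,\times,/,\exp,\ln$ when the matrix multiplication exponent $\omega$ exceeds two. Lin & Myrisiotis (2026) transfer the latter bound to branching machines by fixing an execution path, the device used after Definition 1. Salishev et al. (2026) bound the cost of attention scores in networks without products of activations. Haverbeck et al. (2026) give conditional hardness of approximate attention after preprocessing.

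Our bounds are unconditional, apply at small widths and to almost all weights, leave the operations unspecified, and account for stored state. They do not cover approximation.

**Sources of the method.** Counting derivatives to rule out superpositions goes back to Hilbert's thirteenth problem and Ostrowski (1920). Abelson (1980) used derivative ranks to bound real-valued communication. Parameter counting for circuits with algebraically independent coefficients is classical (Bürgisser et al., 1997; Shoup & Smolensky, 1997). A stored state acts as a low-rank correction, as in matrix rigidity (Valiant, 1977). Lemma 2 is a variable-window relative of the parametrization of triangular matrices by planar networks (Fomin & Zelevinsky, 2000).

## 6 Discussion

**What remains to optimize.** Under the hypotheses of Theorem 2, the growth of exact prefill cost with depth and window size belongs to the function itself. Another architecture computing the same function inherits it. The dependence on width remains open: the cone spends order $e$ operations per score, plus its row-wise work, while our bounds charge a constant.

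**Keys.** Our storage threshold is the size of the value cache, half the native cache. This factor of two cannot be removed for all architectures. When $d_{\rm kv}=d$, generic keys and values determine each other linearly (Graef & Wasielewski, 2025). We do not determine the threshold for keys and values together when $d_{\rm kv}<d$.

**Scope.** A particular checkpoint may lie in the exceptional null set. The theorems also say nothing about bounded error or a fixed finite vocabulary, where unrestricted operations could tabulate the answer. Their setting of exact arithmetic and continuous input rows is that of the dimension bounds of Anonymous (2027).

## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2):384–392, 1980.

Anonymous. Cache complete cone prefill for local-attention decoders. arXiv:2612.50232, 2027.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

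DeepSeek-AI. DeepSeek-V4.1-Flash: Pushing the limits of KV cache compression. arXiv:2609.19969, 2026.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

S. Fomin and A. Zelevinsky. Total positivity: Tests and parametrizations. *Mathematical Intelligencer*, 22(1):23–33, 2000.

N. Graef and A. Wasielewski. Slim attention. arXiv:2503.05840, 2025.

T. Haris and K. Onak. Compression barriers in autoregressive transformers. In *Conference on Learning Theory*, 2025.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

A. Q. Jiang et al. Mistral 7B. arXiv:2310.06825, 2023.

Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8:241–298, 1920.

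B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

S. Salishev, Z. Volkovich, and O. Granichin. Transformers as generic deep neural networks. arXiv:2610.28958, 2026.

I. R. Shafarevich. *Basic Algebraic Geometry 1*. Springer, third edition, 2013.

V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6:301–311, 1997.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*, 1977.

X. Xian. Shared global KV with layer-specific local history. arXiv:2609.28006, 2026.

## A GEOMETRY PROOFS

Throughout the appendices, *closed* means Zariski closed over $\mathbb C$. Such sets also contain their Euclidean limits.

### A.1 Size of the Cone

*Proof of Lemma 1.* *Step 1: Divide the cone into diagonals.* Give row $(\ell,i)$ the index

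$$\iota(\ell,i)=\Delta_\ell+n-i.$$

Cache rows at level $\ell$ have indices in $[\Delta_\ell,\Delta_{\ell+1})$, so distinct cache rows have distinct indices. Tracing windows backward shows that the cache requires the last $\min(n,\Delta_L-\Delta_\ell)$ rows at level $\ell$. These are the rows with $\iota<\Delta_L$. Each shares its index with exactly one cache row $(\ell,t)$, and hence lies on that row's *diagonal*

$$(j,i_j),\qquad i_j=t-\Delta_\ell+\Delta_j,\qquad 0\le j\le\ell.\tag{3}$$

*Step 2: Count each diagonal.* For $j\ge1$, row $(j,i_j)$ has $\max(1,i_j)-\max(1,i_{j-1})$ off-diagonal scores per head. This expression is zero if the row lies before the prompt. The sum over $j$ telescopes to $w(\ell,t)$, giving $HN_0(n)$ scores in total.

For $n\ge2$, every row used by an attention layer takes part in an off-diagonal score of that layer. The cost is therefore $O(N_0(n)+m)$. For $n=1$ it is $O(L)=O(m)$.

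*Step 3: Add the logits.* The cone of the logits contains the cache's cone. It consists of the cache's cone for the first $n-1$ positions, together with the work at position $n$. That position adds $\sum_\ell\min(\rho_\ell,n-1)$ off-diagonal scores per head, which is at most $2\sum_\ell\min(\rho_\ell,n-2)$ for $n\ge3$.

The terms $\min(\rho_\ell,n-2)$ with $\ell<L$ count scores at position $n-1$, so they sum to at most $N_0(n-1)$. The term with $\ell=L$ counts required rows of layer $L-1$ at positions in $[2,n-1]$, each of which has an off-diagonal score. It is also at most $N_0(n-1)$. The total is at most $5N_0(n-1)$ per head. □

### A.2 The Cone Parametrizes Staircase Matrices

A *pattern* for layer $\ell$ is a real $n\times n$ matrix $P_\ell$ supported on that layer's windows, with all row sums equal to one. Put $Y_0=I$ and $Y_\ell=(I+P_\ell)Y_{\ell-1}$. Let $T(P)$ be the $m\times n$ matrix whose row $(\ell,t)$ is row $t$ of $Y_\ell$.

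That row is supported on columns $\max(1,t-\Delta_\ell),\dots,t$ and sums to $2^\ell$. Let $\mathcal T_n$ be the affine space of all complex matrices with these supports and row sums. Row $a$ contributes $w(a)$ free parameters, so $\dim\mathcal T_n=N_0(n)$.

**Lemma 2.** *Every closed set containing all matrices $T(P)$ contains $\mathcal T_n$.*

*Proof.* It suffices to find one point where the differential of $T$ has rank $N_0(n)$. The image then contains an open subset of the real points of $\mathcal T_n$. Choose the patterns in which every row puts weight one on the oldest position of its window.

*Step 1: Choose one direction per parameter.* Fix $a=(\ell,t)$ and a column $b$ with $\max(1,t-\Delta_\ell)<b\le t$. There are $N_0(n)$ such pairs. In (3), take the unique $j$ with $i_{j-1}<b\le i_j$. Put $i=i_j$ and $o=\max(1,i_{j-1})<b$. Move weight in row $i$ of $P_j$ from column $o$ to column $b$.

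The derivative of row $a'=(\ell',t')$ of $T$ is zero for $\ell'<j$. Otherwise it is

$$\big[(I+P_{\ell'})\cdots(I+P_{j+1})\big]_{t',i}\;\cdot\;\big(Y_{j-1}[b,\cdot]-Y_{j-1}[o,\cdot]\big).\tag{4}$$

*Step 2: The derivatives are triangular.* The scalar factor in (4) vanishes unless $t'-i\le\Delta_{\ell'}-\Delta_j$, that is, unless $\iota(a')\ge\iota(a)$. It is positive for $a'=a$, because all entries are nonnegative and the diagonal (3) is a path of positive weight.

The vector factor vanishes beyond column $b$ and is positive at $b$, because $Y_{j-1}$ is lower triangular with positive diagonal.

Order the matrix entries by increasing $\iota$ and then by decreasing column. The derivative for $(a,b)$ has its first nonzero entry at $(a,b)$. These $N_0(n)$ derivatives are therefore independent. □

## B FREEING THE ATTENTION PROBABILITIES

The *bare decoder* is obtained by replacing $\mathcal N$ with the identity and removing the feed-forward blocks.

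Choose an input $\bar x$ and a pattern $P$ for every layer and head. Evaluate the bare decoder at $\bar x$ with the patterns in place of the softmax, and let $\bar\beta_{ij}$ be the resulting scores. The *tilted decoder* is the bare decoder, defined near $\bar x$, with attention probabilities

$$p_{ij}=\frac{P_{ij}\exp(\beta_{ij}-\bar\beta_{ij})}{\sum_{j'}P_{ij'}\exp(\beta_{ij'}-\bar\beta_{ij'})}.\tag{5}$$

At $\bar x$, all exponents are zero and all denominators are one. Hence every input derivative at $\bar x$ is a polynomial in $(\theta,\bar x,P)$. If $P$ equals the bare decoder's own probabilities at $\bar x$, the two decoders coincide.

A *derivative array* $\mathcal D(\theta,x)$ is a fixed list of input derivatives of one of two kinds: first derivatives of cached values, or derivatives of logits that all have the same order $q$. The array of a tilted decoder is evaluated at its base input $\bar x$.

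**Lemma 3.** *Suppose a closed set $X$ omits the array of some tilted decoder. Then for almost every $\theta$, the original decoder has $\mathcal D(\theta,x)\notin X$ for almost every $x$.*

*Proof.* Choose a polynomial $F$ that vanishes on $X$ but not on the given tilted array. The function $F(\mathcal D(\theta,x))$ is real analytic. If it is not identically zero, its zero set is null, and Fubini's theorem proves the lemma. Suppose instead that it is identically zero.

*Step 1: Pass to the bare decoder.* Set $W_F=0$. For $\eta>0$, multiply the input by $\eta$, the matrices $W_K,W_V$ by $\sqrt\epsilon$, the matrices $W_Q$ by $\sqrt\epsilon\,\eta^{-2}$, and $W_{\rm logit}$ by $\sqrt\epsilon\,\eta^{q-1}$. We have

$$\mathcal N(\eta\mathbf x)=\frac{\eta}{\sqrt\epsilon}\,\mathcal N_\eta(\mathbf x),\qquad \mathcal N_\eta(\mathbf x)=\frac{\mathbf x}{\sqrt{1+\eta^2\|\mathbf x\|^2/(\epsilon d)}}.$$

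Compare the result with the unscaled decoder that uses $\mathcal N_\eta$. The scores agree. Hidden rows and values are multiplied by $\eta$, and logits by $\eta^q$. Since the input is also multiplied by $\eta$, the derivative arrays agree. Letting $\eta\to0$ shows that $F$ vanishes on every array of the bare decoder.

*Step 2: Score differences are rationally independent.* Fix one head of one layer of the bare decoder. Put $c_{ij}=\beta_{ij}-\beta_{ii}$ for $j<i$ in the window. A nonzero integer combination of the $c_{ij}$ is an analytic function of $(\theta,x)$.

This function is not identically zero. When every $W_O$ vanishes, the layer receives the input rows themselves. For a pair $(i,j)$ with nonzero coefficient, the part bilinear in rows $i$ and $j$ is then a nonzero multiple of $\beta_{ij}$, which is nonzero for suitable $W_Q,W_K$. There are countably many combinations, so the $c_{ij}$ are linearly independent over $\mathbb Q$ for almost every $(\theta,x)$.

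*Step 3: The probabilities are algebraically free.* Use the off-diagonal entries as coordinates on patterns. We claim that a polynomial $f(\theta,x,P)$ that always vanishes at the bare decoder's probabilities is zero. List the heads in order of layer, and induct on the last head that occurs in $f$. The claim is trivial if none occurs.

Fix $(\theta,x)$ satisfying Step 2 for this head, and multiply its query matrix by $\tau$. Earlier heads keep their probabilities. This head's off-diagonal probabilities become

$$\frac{E_{ij}}{1+\sum_{j'<i}E_{ij'}},\qquad E_{ij}=\exp(\tau c_{ij}).$$

Substitute these into $f$ and clear denominators. The result is a polynomial in $(\tau,E)$ that vanishes along this curve. Distinct monomials in $E$ give exponentials in $\tau$ with distinct real rates. Such exponentials are linearly independent over $\mathbb C[\tau]$, as one sees by comparing their growth. The polynomial is therefore zero.

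As $E$ ranges over positive values, the pattern ranges over an open set. Taking $\tau=1$, every coefficient of $f$ with respect to the last pattern vanishes at $(\theta,x)$ and the earlier probabilities. This holds almost everywhere, and hence everywhere by continuity. The induction hypothesis proves the claim.

*Step 4: Conclude.* Apply the claim to $F$ composed with the tilted array. By Step 1, this polynomial vanishes at the bare decoder's probabilities. It thus vanishes for all patterns, contrary to the choice of $F$. □

## C DERIVATIVES OF SMALL CIRCUITS

### C.1 Labels

We use two standard facts (Evans & Gariepy, 1992). A locally Lipschitz function is differentiable almost everywhere. Two such functions that agree on a measurable set have equal gradients almost everywhere on that set.

**Lipschitz circuits.** Take an input at which all node values are differentiable. If the gradients of a node's predecessors annihilate a direction, those predecessors change by $o(\tau)$ along a step of length $\tau$. By the Lipschitz condition, so does the node. Its gradient is therefore a linear combination of its predecessors' gradients.

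Record the coefficients as one *label* per edge. At almost every input where the circuit is correct, the Jacobian of the target has the form

$$C(\lambda)+B(\lambda)Z.\tag{6}$$

Here $\lambda$ is the vector of labels, $Z=D\sigma$, and $B$ has $S$ columns. The entries of $C$ and $B$ are sums of products of labels along paths, so they are polynomials determined by the graph alone.

**Smooth binary circuits.** Let $\Gamma$ be the circuit's output as a function of its source nodes. Label each operation by its partial derivatives of orders $1,\dots,q$ at its current arguments. There are at most $q(q+3)/2$ labels per operation. By the chain rule, the derivatives of $\Gamma$ of orders $1,\dots,q$ are polynomials in the labels, again determined by the graph.

Without a state, repeated use of the two standard facts identifies these with the target's derivatives at almost every input where the circuit is correct.

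For a decoding circuit, each function $(\partial_{\mathbf y}^\nu\Gamma)(x,\sigma(x),\mathbf y)$ is locally Lipschitz. For the logits $\mathbf z$ and $|\nu|=q-1$, the same argument gives

$$\partial_x\partial_{\mathbf y}^\nu\mathbf z=\partial_x\partial_{\mathbf y}^\nu\Gamma+(\partial_\sigma\partial_{\mathbf y}^\nu\Gamma)\,D\sigma.$$

Stacking these rows gives another matrix of the form (6).

### C.2 The Effect of a Stored State

Let $\mathcal Y$ be the affine space of matrices $\bigoplus_{h=1}^HT^h\otimes I_r$ with $T^h\in\mathcal T_n$. Rows are indexed by $(a,h,c)$ and columns by $(b,h,c)$, where $1\le c\le r$. The entry is $T^h_{ab}$ when the indices $h$ and $c$ match, and zero otherwise.

**Lemma 4.** *Let $C,B$ be polynomial matrices in $s$ variables, where $B$ has $S\le\mu d_{\rm kv}$ columns. There is a closed set $X$ containing all matrices (6), with the following property. If $\Lambda\mathcal Y\subseteq X$ for a matrix $\Lambda$ with independent columns, then $s\ge HN_\mu(n)$.*

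*Proof.* We use three facts from Shafarevich (2013, Chapter 1):

- The closure of the image of a morphism has dimension at most that of its source.
- Projection along a projective variety maps closed sets to closed sets.
- The source of a morphism has dimension at most that of its target plus the largest fiber dimension.

*Step 1: Construct $X$.* Let $A(\lambda)$ be the left kernel of $B(\lambda)$. It has codimension at most $S$. Every matrix $J$ of the form (6) acts on the row vectors in $A(\lambda)$ as $C(\lambda)$ does.

For each rank $j\le S$ attained by $B$, let ${\rm Gr}_j$ be the Grassmannian of subspaces of codimension $j$. Consider the vector bundle over ${\rm Gr}_j$ whose points are a subspace together with a linear map on it. On the locally closed set of complex labels where $B$ has rank $j$, the map

$$\lambda\longmapsto\big(A(\lambda),\,C(\lambda)|_{A(\lambda)}\big)$$

is a morphism into this bundle, by Cramer's rule. The closure $\mathcal F_j$ of its image has dimension at most $s$. Define

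$$X_j=\{J:\ (A,J|_A)\in\mathcal F_j\text{ for some }A\in{\rm Gr}_j\}.$$

This set is closed because ${\rm Gr}_j$ is projective. Take $X=\bigcup_jX_j$.

*Step 2: Compare dimensions.* Suppose $\Lambda\mathcal Y\subseteq X$. An affine space is irreducible, so it lies in one $X_j$. The closed set

$$\{(A,Y)\in{\rm Gr}_j\times\mathcal Y:\ (A,\Lambda Y|_A)\in\mathcal F_j\}$$

then maps onto $\mathcal Y$. Let $\mathcal Y_0$ be the direction space of $\mathcal Y$. Each nonempty fiber of this set over $\mathcal F_j$ is a translate of

$$\mathcal K_A=\{\delta\in\mathcal Y_0:\ A\Lambda\delta=0\}.$$

Hence $\dim\mathcal Y\le s+\dim\mathcal K_A$ for some $A$. Since $\Lambda$ has independent columns, the subspace $A'=A\Lambda$ has codimension at most $S$ in $\mathbb C^{md_{\rm kv}}$.

*Step 3: Bound the codimension of $\mathcal K_A$.* Order the rows so that each block $(a,h)$ of $r$ rows is consecutive. Call a row a *pivot* if it is the last nonzero coordinate of some vector in $A'$. There are $\dim A'\ge(m-\mu)Hr$ pivots, so they meet at least $(m-\mu)H$ blocks.

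Let $\mathcal Y_1\subseteq\mathcal Y_0$ consist of the matrices that vanish outside these blocks. Block $(a,h)$ contributes $w(a)$ dimensions, and each $a$ belongs to only $H$ blocks. Thus $\dim\mathcal Y_1\ge HN_\mu(n)$.

Take a nonzero $\delta\in\mathcal Y_1$ and its first nonzero block. Choose $\alpha\in A'$ whose last nonzero coordinate lies in that block. Only that block contributes to $\alpha\delta$. Its $r$ rows are nonzero and have disjoint supports, so $\alpha\delta\ne0$. Therefore $\mathcal Y_1\cap\mathcal K_A=0$, and Step 2 gives $s\ge HN_\mu(n)$. □

## D PROOFS OF THE LOWER BOUNDS

Each proof attaches a closed set $X$ to a circuit graph. Whatever operations and state are used, $X$ contains the target's derivative array at almost every input where the circuit is correct. We show that if $X$ contains all tilted arrays, the graph obeys the stated bound.

For a graph that violates the bound, Lemma 3 then shows that, for almost every $\theta$, no circuit on that graph reproduces the target. There are countably many graphs, prompt lengths, and state dimensions, so one null set of weights covers them all.

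### D.1 Cached Values

*Proof of Theorem 1.* Call the first $d_{\rm kv}$ hidden coordinates *signals*, and assign $r$ of them to each query head. The array is the Jacobian of the cached values with respect to the input signals. For a graph with $s$ edges, take $X$ from (6) and Lemma 4.

In every layer, let each value head copy the signals of its query heads. There are exactly $(H/G)r=e$ of them. Let $W_O^h$ add the attended signals of head $h$ back to their original coordinates and discard its other value coordinates. Set all queries to zero.

The tilted decoder is now linear. Each signal of head $h$ evolves by $I+P_\ell^h$, so the array is $\bigoplus_hT(P^h)\otimes I_r$. The heads' patterns are independent. If $X$ contains all these arrays, Lemma 2, applied to one head at a time, gives $\mathcal Y\subseteq X$. Lemma 4 with $\Lambda=I$ yields $s\ge HN_\mu(n)$. □

### D.2 One Logit

*Proof of Theorem 2.* For a graph with $s$ operations, the Hessian is a polynomial in at most $5s$ labels. Any fixed list of its entries therefore lies in a closed set $X$ of dimension at most $5s$. We construct tilted decoders whose Hessians expose $H-2$ independent staircase matrices.

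Replace each radius by $\min(\rho_\ell,n-1)$, which changes neither the logit nor $N_0(n-1)$. In this proof, cache rows refer to the prompt of length $n-1$. They are exactly the older rows read by position $n$.

*Step 1: Assign coordinates and heads.* Use $H-2$ signal coordinates, one *marker* coordinate for each of the $\gamma$ layer intervals, one constant coordinate, and one accumulator. This takes $H+\gamma\le d$ coordinates. At the base input, the constant is one and all other coordinates are zero.

Since $r\ge1$, each head has a private value coordinate. It can read any linear functional of a row and add the attended result to any coordinate. Assign the heads as follows.

- Head $h\le H-2$ reads and writes signal $h$. Its query is zero, and its pattern at positions below $n$ is free.
- Head $H-1$ reads and writes the marker of the current interval. Its query is zero. At positions below $n$, it attends only to the oldest position of the window.
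- Head $H$ reads the sum of the signals and writes to the accumulator, with a uniform pattern. Its query is the constant times a vector $\mathbf q$, and its key is the current marker times a vector $\mathbf k$.

Choose $\mathbf q,\mathbf k$ so that $\chi_t=\mathbf q^\top R_t\mathbf k\ne0$ for $1\le t<n$. This is possible because these are finitely many nonzero bilinear forms. At position $n$, heads $1,\dots,H-1$ attend only to that position. The chosen logit reads the accumulator.

*Step 2: Compute the mixed derivatives.* Vary only the input signals and markers at positions below $n$. Those at position $n$ remain zero in every layer. For a cache row $(\ell,t)$, let $v_{\ell,t}$ be its signal sum, and let $\psi_{\ell,t}$ be its marker for the interval containing layer $\ell+1$. By (5), the logit is

$$\sum_{\ell=0}^{L-1}\frac{\sum_t\exp(\chi_{n-t}\psi_{\ell,t})\,v_{\ell,t}}{1+\sum_t\exp(\chi_{n-t}\psi_{\ell,t})}.$$

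Its mixed derivative in $(\psi,v)$ at zero is a block diagonal matrix $\Lambda$. With $\rho=\rho_{\ell+1}$, the $\rho\times\rho$ block at level $\ell$ is

$${\rm diag}(\chi_{n-t})\left(\frac{I}{\rho+1}-\frac{\mathbf 1\mathbf 1^\top}{(\rho+1)^2}\right).$$

Every eigenvalue of the second factor is $(\rho+1)^{-1}$ or $(\rho+1)^{-2}$, so $\Lambda$ is invertible.

The vector $\psi$ is a fixed linear function $K$ of the input markers. The derivative of $v$ with respect to input signal $h$ is $T(P^h)\in\mathcal T_{n-1}$. The marker–signal part of the Hessian is therefore

$$\big(K^\top\Lambda\,T(P^h)\big)_{h\le H-2}.\tag{7}$$

*Step 3: The rows of $K$ are independent.* Different intervals use different markers. Consider the interval beginning at layer $\ell_0+1$; earlier layers leave its marker unchanged. Row $(\ell,t)$ of $K$, with $\ell+1$ in this interval, has its earliest nonzero entry at position

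$$t-(\Delta_\ell-\Delta_{\ell_0})\ \ge\ n-(\Delta_{\ell+1}-\Delta_{\ell_0})\ \ge\ 1.$$

The last inequality is the defining property of the intervals. These positions are distinct, because distinct cache rows have distinct indices $\iota$.

*Step 4: Conclude.* The map $T\mapsto K^\top\Lambda T$ is injective. By Lemma 2, a closed set containing all arrays (7) has dimension at least $(H-2)N_0(n-1)$. This gives the lower bound on $5s$. Lemma 1 gives the matching order for the cone. □

### D.3 One Decoding Step

*Proof of Theorem 3.* We use derivatives in the new input row to address the individual cache rows.

*Step 1: Choose addresses.* The degree-$\kappa$ monomials in $e-1$ variables are linearly independent functions, and there are $\binom{e-2+\kappa}{\kappa}\ge M$ of them. We can therefore choose $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_{L-1}\in\mathbb R^{e-1}$ so that the vectors $(\boldsymbol\zeta_\ell^\nu)_{|\nu|=\kappa}$ are independent. At most $M$ positions $t$ occur in cache rows. Choose points $\boldsymbol\xi_t$ for them with the same property.

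*Step 2: Define a tilted decoder on $n+1$ positions.* Keep the signals, value maps, and output maps of Appendix D.1, with free patterns on the prompt. Add $e$ *code* coordinates and two groups $\mathbf y',\mathbf y''$ of $e-1$ coordinates each. The width assumption allows this, and no head writes to these coordinates.

At the base input, a cached position $t$ has code $R_{n+1-t}^{-1}(1,\boldsymbol\xi_t)$. Every other coordinate of every row is zero. All keys copy the code. At layer $\ell+1$, all queries equal $(\langle\mathbf y',\boldsymbol\zeta_\ell\rangle,\mathbf y'')$.

Vary only the prompt signals and the coordinates $\mathbf y',\mathbf y''$ of row $n+1$. Prompt queries stay zero, so the cached values $\mathbf v_{\ell,t}\in\mathbb R^{d_{\rm kv}}$ are the linear functions of Appendix D.1. The new row has score zero on itself. Its score on cache row $(\ell,t)$ is $\langle\mathbf y',\boldsymbol\zeta_\ell\rangle+\langle\mathbf y'',\boldsymbol\xi_t\rangle$.

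In the new row's patterns, put weight $\tau$ on each older position of the window and the remaining weight on the row itself. Let the first $d_{\rm kv}$ logits be its final signals divided by $\tau$. Its signals start at zero. Each layer multiplies them by $2+O(\tau)$ and adds the attended cached values. These logits are therefore

$$\sum_{(\ell,t)}2^{L-1-\ell}\exp\big(\langle\mathbf y',\boldsymbol\zeta_\ell\rangle+\langle\mathbf y'',\boldsymbol\xi_t\rangle\big)\,\mathbf v_{\ell,t}+O(\tau),$$

where the remainder is analytic in $\tau$ and the inputs.

*Step 3: Differentiate.* Form the array of derivatives of these logits that have order $\kappa$ in $\mathbf y'$, order $\kappa$ in $\mathbf y''$, and order one in the prompt signals. Its total order is $q=2\kappa+1$. As $\tau\to0$, it converges to

$$\Lambda\bigoplus_hT(P^h)\otimes I_r.$$

On each value coordinate, $\Lambda$ acts by the matrix with entry $2^{L-1-\ell}\boldsymbol\zeta_\ell^\nu\boldsymbol\xi_t^{\nu'}$ in row $(\nu,\nu')$ and column $(\ell,t)$. Its columns are nonzero multiples of distinct tensor products of the independent vectors from Step 1, so they are independent.

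*Step 4: Conclude.* By Appendix C.1, a decoding circuit with $s$ operations represents this array in the form (6), using at most

$$s\,q(q+3)/2=s(2\kappa+1)(\kappa+2)$$

labels. Take $X$ from Lemma 4. If $X$ contains all tilted arrays, it contains their limits, and Lemma 2 gives $\Lambda\mathcal Y\subseteq X$. Lemma 4 now yields $s(2\kappa+1)(\kappa+2)\ge HN_\mu(n)$. □
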